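# UNBIASED ESTIMATION OF THE MINKOWSKI CONTENT AND THE OTHER INTRINSIC VOLUMES OF A SMOOTH SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $G\subset(0,1)^d$, $d\ge2$, is observed through independent uniform points, each labelled as inside or outside. We ask whether its boundary measure can be estimated with no bias at all from a sample of fixed size. For sets with $C^{1,1}$ boundary this is possible for every coefficient of the parallel volume: $k+2$ points give an unbiased estimator of the intrinsic volume $V_{d-k}$, $1\le k\le d$. The key is a closed formula for the Euler characteristic as an integral over tuples whose labels form their Radon partition. No unbiased estimator uses only $k+1$ points (for $k=d$, none with locally bounded risk). The Euler characteristic has an unbiased estimator that is bounded for each such set. For $1\le k<d$, every unbiased estimator has infinite variance at some such set, whatever the sample size. For the Minkowski content, three points also suffice for the nonsmooth sets that satisfy the assumptions of Cuevas, Fraiman and Györfi.

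**Mathematics Subject Classification.** 62G05, 60D05, 53C65.

**Keywords and phrases.** Minkowski content, Euler characteristic, unbiased estimation, Radon partition.

## 1. Introduction

*The question. The sampling model.* Let $G$ be an unknown subset of $Q=[0,1]^d$, $d\ge2$. We observe $(Z_i,\mathbb I_G(Z_i))$, $i=1,\dots,n$, with the $Z_i$ independent and uniform on $Q$. Cuevas, Fraiman and Györfi [8] use these data to estimate the Minkowski content

$$L_0(G)=\lim_{\epsilon\to0}L(\epsilon),\qquad L(\epsilon)=\frac{\mu(B(\partial G,\epsilon))}{2\epsilon}.$$

Here $\mu$ is Lebesgue measure and $B(A,\epsilon)$ is the closed $\epsilon$-neighbourhood of $A$.

They start from a pseudo-estimate that counts the $Z_i$ in $B(\partial G,\epsilon)$. Its mean is exactly $L(\epsilon)$, but it cannot be computed. They replace it by a computable lower bound, and most of their proof deals with the resulting bias.

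We ask whether any bias is necessary. Is there a statistic, for a fixed $n$, whose mean is exactly $L_0(G)$? If so, what is the least such $n$, the *degree* of the functional in the sense of Halmos [15]? For a smooth set and small $\epsilon$, $L(\epsilon)$ is a polynomial whose coefficients are intrinsic volumes, so we ask the same for all of these.

One might expect a negative answer. Stereology estimates $V_{d-k}$ with $k$-dimensional probes and uses isolated points for the volume [2]. Moreover, the law of the sample is continuous under convergence of $G$ in measure, while $L_0$ is not. Nevertheless, for sets with $C^{1,1}$ boundary we prove the following.

- An explicit statistic of $k+2$ points is unbiased for $V_{d-k}$, $1\le k\le d$ (Theorem 3.1).
- No statistic of $k+1$ points is unbiased. For $k=d$ we prove this for statistics with locally bounded risk (Theorem 3.2).
- Among $V_0,\dots,V_{d-1}$, only the Euler characteristic $V_0$ has an unbiased estimator whose variance is finite at every such set (Theorem 3.3).

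Proposition 3.4 treats the boundary measure of nonsmooth sets.

*Earlier work.* Consistent estimators of the boundary measure in this model are given in [8, 9, 17]. García Trillos, Slepčev and von Brecht [13] obtain strong consistency for all sets of finite perimeter, with bias of order $\epsilon_n^2$ on smooth sets. Convergent estimators of intrinsic volumes from point clouds or images appear in [7, 16]. Svane [23] shows that, for $d\ge3$, the usual pixel counts on a lattice of fixed orientation cannot estimate $V_{d-2}$ without asymptotic bias. Baldin and Reiß [3] study unbiased estimation of the volume of a convex body.

The closest identities are those of Galerne [12], who recovers the perimeter from two-point probabilities, and Lachièze-Rey [18], who recovers the planar Euler characteristic from three-point probabilities. In both, the spacing of the points must tend to zero or be small in terms of the unknown set. Our results show that exact unbiasedness costs one more point in each case. To our knowledge, it has not been considered before in this model.

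*Notation.* We write $\chi$ for the Euler characteristic and $\kappa_j$ for the volume of the unit ball of $\mathbb R^j$. Unless otherwise stated, $C$ denotes constants depending only on $d$ and on the number $K$ below.

*Assumptions on $G$.* For $K\ge1$, let $\mathcal G_K$ be the class of sets $G=\{f\le0\}$, where $f:\mathbb R^d\to\mathbb R$ and $\nabla f$ are $K$-Lipschitz and

$$\{f\le1/K\}\subset(0,1)^d,\qquad \|\nabla f\|\ge1\ \text{ on }\{|f|\le1/K\}.$$

The union $\mathcal G=\bigcup_K\mathcal G_K$ consists of the empty set and the compact domains in $(0,1)^d$ with $C^{1,1}$ boundary, connected or not. A bound on $K$ amounts to lower bounds on the two-sided rolling radius [24] and on the distance to $\partial Q$.

A real Borel function $T$ of the sample is *unbiased* for $V$ if $\mathbb E_G|T|<\infty$ and $\mathbb E_GT=V(G)$ for all $G\in\mathcal G$. It has *locally bounded risk* if $\sup_{G\in\mathcal G_K}\mathbb E_G|T|<\infty$ for every $K$.

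## 2. Geometric tools. Construction of the estimator

### 2.1. Intrinsic volumes and sections

For $G\in\mathcal G$ and small $\epsilon$, Steiner's formula [11] reads

$$\mu(B(G,\epsilon))=\sum_{k=0}^d\kappa_kV_{d-k}(G)\epsilon^k,\qquad V_{d-k}(G)=\frac1{k\kappa_k}\int_{\partial G}e_{k-1}\quad(k\ge1),\tag{2.1}$$

where $e_j$ is the $j$th elementary symmetric function of the principal curvatures. Adding the inner half of the tube gives $L(\epsilon)=\sum_{k\text{ odd}}\kappa_kV_{d-k}(G)\epsilon^{k-1}$ for $\epsilon$ below the reach of $\partial G$. In particular $L_0=2V_{d-1}$. Also $V_0=\chi$.

Fix $1\le k\le d$ and put $m=k+2$. Crofton's formula [11] states that

$$V_{d-k}(G)=\int\chi(G\cap E)\,dE,\tag{2.2}$$

where $dE$ is the suitably normalized invariant measure on affine $k$-flats. For $k=d$ it is the unit mass at $\mathbb R^d$.

Given $E$, write $x=u+w$, where $u$ is the orthogonal projection of $x$ on $E$. Identify $E$ with $\mathbb R^k$, with origin at the projection of the centre of $Q$. For $c\in E$ put

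$$q_c(x)=\|u-c\|^2+\|w\|,\qquad q=q_0,\qquad W(c,r)=\{x:\|u-c\|\le r,\ \|w\|\le r^2\}.$$

The volume of $W(c,r)$ is a constant times $r^{2d-k}$.

Let $g(c)$ be the gradient of $f|_E$ at $c$. Call $E$ *transversal* if $g\ne0$ on $E\cap\partial G$. Almost every flat is transversal. Indeed, for $k<d$ the tangent flats form a Lipschitz image of a manifold of dimension $d-1+k(d-1-k)$, which is one less than the dimension of the space of flats.

### 2.2. Radon partitions near a smooth boundary

For $\mathbf x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, let $\bar u$ be the mean of the projections $u_i$, and put

$$\Delta(\mathbf x)=\big|\det\big(1,u_i,q(x_i)\big)_{i\le m}\big|,\qquad S(\mathbf x)=\sum_iq_{\bar u}(x_i).$$

An *affine dependence* is a vector $\lambda\ne0$ with $\sum\lambda_i=0$ and $\sum\lambda_iu_i=0$. If $\Delta\ne0$, exactly one of them satisfies $\sum\lambda_iq(x_i)=1$. The nonempty sets $A_\pm=\{i:\pm\lambda_i>0\}$ then give the Radon partition of the $u_i$.

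For labels $\mathbf y\in\{0,1\}^m$, let $R=\{i:y_i=1\}$ and define

$$\operatorname{ind}(\mathbf x,\mathbf y)=(-1)^{|R|-1}\big(\mathbb I_{\{R=A_-\}}-\mathbb I_{\{R=A_+\}}\big),\tag{2.3}$$

with $\operatorname{ind}=0$ if $\Delta=0$. We write $\operatorname{ind}_G(\mathbf x)$ when $y_i=\mathbb I_G(x_i)$. None of $\Delta$, $S$ and $\operatorname{ind}$ depends on the choice of orthonormal coordinates or origin in $E$.

A half-space cannot cut out a Radon partition, so a smooth set should rarely do so at small scales. Call $\mathbf x$ *exceptional* if there are $s\in\mathbb R$ and an affine dependence $\lambda$ such that

$$\lambda_i\,(f(x_i)-s)\ge0\quad\text{for all }i.\tag{2.4}$$

Let $X_r$ be the set of exceptional tuples contained in some $W(c,r)$ with $c\in E$ and $|f(c)|\le4Kr$. If $\operatorname{ind}_G(\mathbf x)\ne0$, then both labels occur, and (2.4) holds with $s=0$ for a suitable sign of $\lambda$. Hence, for $r\le1$,

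$$\mathbf x\in W(c,r)^m,\quad\operatorname{ind}_G(\mathbf x)\ne0\quad\Longrightarrow\quad\mathbf x\in X_r.\tag{2.5}$$

**Lemma 2.1.** *Let $G\in\mathcal G_K$.*

*(a) If $r\le1$ and $\mathbf x\in W(c,r)^m$ satisfies (2.4) with $\max_i|\lambda_i|=1$, then*

$$|\langle g(c),u_i-u_j\rangle|\le Cr^2/\min(|\lambda_i|,|\lambda_j|).$$

*(b) If $r\le1/2$, the Lebesgue measure of $X_r$ satisfies*

$$|X_r|\le Cr^{m(2d-k)-1/2}\int_{\{c\in E:\,|f(c)|\le5Kr\}}\|g(c)\|^{1/2-k}\,dc.$$

*Proof.* (a) We have $f(x_i)=f(c)+\langle g(c),u_i-c\rangle+\xi_i$ with $|\xi_i|\le2Kr^2$. The nonnegative numbers in (2.4) add up to $\sum\lambda_i\xi_i$. Hence $|f(x_i)-s|\le2mKr^2/|\lambda_i|$, and (a) follows by subtraction.

(b) Take independent uniform points in $W(c,2r)$ and put $\delta=r/\|g(c)\|$. We claim that they are exceptional with probability at most $C\delta^{k-1/2}$. We may assume $\delta<1$.

Write $u_i=c+2rv_i$, with the $v_i$ uniform in the unit ball. Up to a permutation and a change of sign, the dependence in (a) has $\lambda_m=-1$ and $\lambda_{k+1}\ge1/(k+1)$. Then

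$$v_m=v_{k+1}+\sum_{i\le k}\lambda_i(v_i-v_{k+1}).$$

Replace the integration variable $v_m$ by $(\lambda_1,\dots,\lambda_k)\in[-1,1]^k$. The Jacobian is at most $2^k$. Given $\lambda$ and $v_{k+1}$, part (a) confines each $v_i$, $i\le k$, to a slab of width $C\delta/|\lambda_i|$. So the probability is at most

$$C\Big(\int_{-1}^1\min(1,\delta/|z|)\,dz\Big)^k\le C\delta^{k-1/2}.$$

A tuple in $X_r$ lies in $W(c,2r)$ for all $c$ in a $k$-dimensional ball of radius $r$ on which $|f|\le5Kr$. Integrating the claim over $c$ and dividing by $\kappa_kr^k$ gives (b). □

### 2.3. Triangulations refined by flips

Let $\Pi$ be a countable set of points $p=(x_p,h_p)\in\mathbb R^d\times\mathbb R$. We call $h_p$ the *height* of $p$. For $a\in E$ and a *time* $t>0$, put

$$\ell_p(a,t)=h_p+tq(x_p)-\langle a,u_p\rangle.$$

We call $\Pi$ *admissible* if the following two conditions hold.

(A1) The $u_p$ are dense in $E$. On a compact subset of $E\times(0,\infty)$, only finitely many $\ell_p$ take values below any given number.

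(A2) Any $k+1$ of the $u_p$ are affinely independent, any $m$ of the points have $\Delta\ne0$, and no $m+1$ of the $\ell_p$ agree at a point.

A point is *active* at $(a,t)$ if it minimizes $\ell_p(a,t)$. For $a=2tc$ this means that it minimizes $h_p+tq_c(x_p)$. A *flip* is a set of $m$ simultaneously active points. Its location $(a,t)$ is unique, by (A2).

If $t$ is not the time of a flip, the projections of simultaneously active points span the simplices of a locally finite triangulation $\mathcal T_t$ of $E$. This is the regular triangulation given by the lower convex hull of the points $(u_p,h_p+tq(x_p))$; see [10, 14]. Let $\chi_t$ be the Euler characteristic of the subcomplex spanned by the vertices with $x_p\in G$.

The next proof uses the classical device of counting the faces of a simple polytope at their extreme vertices [25].

**Lemma 2.2.** *Let $\Pi$ be admissible, and suppose that $t_0<t_1$ are not flip times. Then $\chi_{t_1}-\chi_{t_0}$ is the sum of $\operatorname{ind}_G$ over the flips with time in $(t_0,t_1)$.*

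*Proof.* For a nonempty finite set $\sigma\subset\Pi$ of points with $x_p\in G$, let $P_\sigma$ be the set of $(a,t)\in E\times[t_0,t_1]$ at which all of $\sigma$ is active.

For $t\in[t_0,t_1]$ and $x_p\in G$ we have $\ell_p(a,t)\ge\min_{p'}\ell_{p'}(0,t_0)-\sqrt d\|a\|$. Choosing finitely many points whose projections surround a larger ball gives $\min_{p'}\ell_{p'}(a,t)\le\text{const}-(\sqrt d+1)\|a\|$. Thus the $P_\sigma$ lie in one compact set. By (A1), they are convex polytopes and only finitely many are nonempty. Summing over these,

$$\chi_{t_1}-\chi_{t_0}=\sum_\sigma(-1)^{|\sigma|-1}\big(\mathbb I_{\{\min_{P_\sigma}t>t_0\}}-\mathbb I_{\{\max_{P_\sigma}t<t_1\}}\big).$$

A vertex of $P_\sigma$ with $t_0<t<t_1$ is the location of a flip, because fewer than $m$ active functions remain equal along a line.

Consider a flip $A\supset\sigma$ with time $\tau$, and fix $j\in\sigma$. The functions $s_i=\ell_i-\ell_j$, $i\in A\setminus\{j\}$, are affine coordinates. Near the flip, $P_\sigma$ is given by $s_i=0$ on $\sigma$ and $s_i\ge0$ on $A\setminus\sigma$. The normalization of $\lambda$ gives

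$$t-\tau=\sum_i\lambda_is_i,$$

and all $\lambda_i$ are nonzero by (A2). So the flip minimizes $t$ on $P_\sigma$ exactly when $A_-\subset\sigma$, and it is then the only minimizer. The same holds for the maximum, with $A_+$.

If $R$ is the set of points of $A$ lying in $G$, this flip therefore contributes

$$\sum_{A_-\subset\sigma\subset R}(-1)^{|\sigma|-1}-\sum_{A_+\subset\sigma\subset R}(-1)^{|\sigma|-1},$$

which equals (2.3). □

We now identify $\chi_t$ for fine triangulations, using piecewise linear Morse theory [4]. Let $B_0\subset E$ be the ball of radius $\sqrt d+2$ about the origin.

**Lemma 2.3.** *Let $G\in\mathcal G_K$, let $E$ be transversal, and let $r$ be small enough in terms of $f$ and $E$. Suppose that $\Pi$ is admissible, that $t$ is not a flip time, and that*

*(i) for each $c\in B_0$, the points active at $(2tc,t)$ lie in $W(c,r)$;*

*(ii) no $m$ distinct points among all those occurring in (i) form a tuple in $X_{2r}$.*

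*Then $\chi_t=\chi(G\cap E)$.*

*Proof.* If $p$ and $p'$ are active at $(2tc,t)$ and $(2tc',t)$ respectively, then $\langle u_p-u_{p'},c-c'\rangle\ge0$. For $c\notin B_0$, take $c'$ to be its radial projection on $\partial B_0$. Then (i) gives $\langle u_p,c/\|c\|\rangle>\sqrt d+1$. So every simplex that meets the projection of $Q$ comes from some $c\in B_0$. For any point $u$ and any vertex $p$ of such a simplex,

$$|f(u)-f(x_p)|\le\eta:=3Kr.$$

Let $E_s=E\cap\{f\le s\}$, and let $\mathcal K_s$ be the subcomplex spanned by the vertices with $f(x_p)\le s$. It follows that

$$E_{-\eta}\subset\mathcal K_0\subset E_\eta\subset\mathcal K_{2\eta}.$$

For small $r$, the gradient flow of $f|_E$ shows that the inclusions $E_{-\eta}\subset E_0\subset E_\eta$ are homotopy equivalences. It suffices to prove the same for $\mathcal K_0\subset\mathcal K_{2\eta}$, because $\mathcal K_0\subset E_\eta$ is then both surjective and injective in homology.

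Add the missing vertices in increasing order of $f(x_p)$, breaking ties arbitrarily. Adding $p$ attaches a cone over its lower link, which is the part of its link spanned by earlier vertices. For each neighbour $j$ of $p$, put $\omega_j=-1$ if $j$ is earlier and $\omega_j=1$ otherwise.

Suppose that $0$ lies in the convex hull of the vectors $\omega_j(u_j-u_p)$. By Carathéodory's theorem and (A2), $p$ and $k+1$ of its neighbours then satisfy (2.4) with $s=f(x_p)$. They lie in $W(u_p,2r)$, and $|f(u_p)|\le7Kr$. This contradicts (ii).

Hence a hyperplane through $u_p$ strictly separates the earlier neighbours from the others. The lower link is a deformation retract of the part of the link in the corresponding open half-space. That part is homeomorphic to an open hemisphere, by radial projection. So the lower link is contractible, and attaching the cone is a homotopy equivalence. □

### 2.4. The estimator

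Put

$$N=\frac{m(2d-k+1)}2,\qquad J=\int_{\mathbb R^d} e^{-q(x)}dx=\pi^{k/2}(d-k)!\,\kappa_{d-k},\qquad\gamma=\frac{2^k(\pi/m)^{k/2}\,\Gamma(N)}{mJ^m},$$

and define

$$H_k(\mathbf x,\mathbf y)=\gamma\int\operatorname{ind}(\mathbf x,\mathbf y)\,\frac{\Delta(\mathbf x)}{S(\mathbf x)^N}\,dE.$$

In this definition and the next, an integral that is not absolutely convergent is set to zero.

Points outside $Q$ are not sampled, but their labels are known to be $0$. For a function $H$ of $l$ labelled points, let

$$H^\circ(\mathbf z,\mathbf y)=\sum_{I\subset\{1,\dots,l\}}\int_{(\mathbb R^d\setminus Q)^I}H(\mathbf z^I,\mathbf y^I)\prod_{i\in I}dx_i,$$

where the superscript $I$ means that $(z_i,y_i)$ is replaced by $(x_i,0)$ for $i\in I$. By Fubini's theorem,

$$\mathbb E_GH^\circ=\int H(\mathbf x,\mathbb I_G(\mathbf x))\,d\mathbf x,\qquad\mathbb E_G|H^\circ|\le\int|H(\mathbf x,\mathbb I_G(\mathbf x))|\,d\mathbf x,\tag{2.6}$$

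whenever the last integral is finite.

Our estimator $U_n$ is the average of $H_k^\circ$ over all ordered $m$-tuples of distinct observations. It involves neither a smoothing parameter nor the value of $K$.

## 3. Unbiasedness

**Theorem 3.1.** *Let $1\le k\le d$ and $G\in\mathcal G_K$. Then*

$$\iint|\operatorname{ind}_G|\,\Delta\,S^{-N}\,d\mathbf x\,dE\le C,\tag{3.1}$$

*and for almost every $k$-flat $E$,*

$$\chi(G\cap E)=\gamma\int_{(\mathbb R^d)^{k+2}}\operatorname{ind}_G(\mathbf x)\,\frac{\Delta(\mathbf x)}{S(\mathbf x)^N}\,d\mathbf x.\tag{3.2}$$

*Consequently, for every $n\ge k+2$, $U_n$ is unbiased for $V_{d-k}$ and has locally bounded risk. Moreover, $U_n\to V_{d-k}(G)$ almost surely and in $L_1$.*

The proof uses an auxiliary Poisson process. For $k=d$ and fixed $t$, its triangulation is, up to scale, the Gaussian–Delaunay tessellation of Gusakova, Kabluchko and Thäle [14]. Leibon [19] used fine Poisson–Delaunay triangulations to prove the Gauss–Bonnet theorem. Here we follow the triangulation through all scales and count its flips.

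*Proof. Step 1: integrability.* Split the integral in (3.1) into the parts where $r^2/4<S\le r^2$, with $r\in2^{\mathbb Z}$. On such a part all the points lie in $W(\bar u,r)$. Taking $\bar u$ as origin shows that $\Delta\le Cr^{k+2}$, and so

$$\Delta S^{-N}\le Cr^{-m(2d-k)}.$$

If $\operatorname{ind}_G\ne0$, some $x_i$ lies in $Q$. The flats passing within $r^2$ of it have measure $Cr^{2(d-k)}$, and the other points lie in $W(u_i,2r)$. So this part contributes at most $Cr^{-k}$.

When $5Kr\le1/K$, we use (2.5) and Lemma 2.1(b) instead. Up to a constant, integrating over $E$ and $c\in E$ is the same as integrating over $c\in\mathbb R^d$ and a uniformly distributed direction of $E$. The contribution is thus at most

$$Cr^{-1/2}\int_{\{|f|\le5Kr\}}\mathbb E\|g(c)\|^{1/2-k}\,dc,$$

where the expectation is over the direction.

This expectation is bounded, because $\|\nabla f(c)\|\ge1$ and $\|g\|^2/\|\nabla f\|^2$ has the Beta$(k/2,(d-k)/2)$ law (it equals $1$ if $k=d$). The domain has volume at most $Cr$, because within distance $1/(2K)$ of any of its points, $f$ has slope at least $1/2$ in a fixed direction. The contribution is therefore at most $Cr^{1/2}$. Summing over $r$ proves (3.1).

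*Step 2: the intensity of flips.* Fix a transversal $E$ for which the inner integral in (3.1) is finite. Let $\Pi$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $e^h\,dx\,dh$. The sets $\{h\le b+b'\|u\|-t_0q(x)\}$, $t_0>0$, have finite mass, and the intensity is absolutely continuous. Hence almost surely $\Pi$ is admissible and no rational time is a flip time.

We apply the multivariate Mecke formula. Given $\mathbf x$, parametrize the heights of a possible flip by

$$h_i=\beta-tq_c(x_i),\qquad(\beta,c,t)\in\mathbb R\times E\times(0,\infty).$$

The Jacobian is $(2t)^k\Delta(\mathbf x)$. The tuple is a flip when the region $\{h<\beta-tq_c(x)\}$ contains no point of $\Pi$. This has probability $\exp(-e^\beta J_t)$, where $J_t=Jt^{k/2-d}$. Moreover,

$$\int e^{m\beta}\exp(-e^\beta J_t)\,d\beta=\frac{(m-1)!}{J_t^m},\qquad\int_Ee^{-t\sum_iq_c(x_i)}\,dc=\Big(\frac\pi{mt}\Big)^{k/2}e^{-tS}.$$

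For symmetric $\Psi\ge0$ we obtain

$$\mathbb E\sum_{\text{flips}}\Psi=\frac{2^k(\pi/m)^{k/2}}{mJ^m}\int\Psi\Delta\int_0^\infty t^{N-1}e^{-tS}\,dt\,d\mathbf x=\gamma\int\Psi\Delta S^{-N}d\mathbf x.\tag{3.3}$$

In particular, the number of flips with $\operatorname{ind}_G\ne0$ has finite mean.

*Step 3: small times.* We may assume $G\ne\emptyset$. The points with $x_p\in G$ have a least height $h_*$. Choose finitely many points of height less than $h_*$ whose projections have a convex hull containing the projection of $Q$. For small $t$, they all satisfy $h+tq(x)<h_*$. For each $a$ and each $p$ with $x_p\in G$, one of them then has a smaller value of $\ell(a,t)$ than $p$ does. Hence $\chi_t=0$ for small $t$.

By Lemma 2.2, almost surely

$$\chi_t\longrightarrow\sum_{\text{flips}}\operatorname{ind}_G\qquad\text{as }t\to\infty\text{ along the integers}.\tag{3.4}$$

*Step 4: large times.* In this step constants may depend on $f$ and $E$. Put

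$$r=t^{-1/2}\log t,\qquad e^\beta=t^{d-k/2}\log^2t.$$

We show that the hypotheses of Lemma 2.3 hold with probability tending to one.

Take a $t^{-1/2}$-net $\{c_j\}$ of $B_0$ with $O(t^{k/2})$ elements. The number of points in $W(c_j,t^{-1/2})$ with height at most $\beta$ is Poisson, with mean proportional to $\log^2t$. With probability tending to one, all these numbers are positive. In that case every point active at $(2tc,t)$, $c\in B_0$, satisfies

$$h+tq_c(x)\le\beta+5.\tag{3.5}$$

Suppose that such a point lies outside $W(c,r)$, and choose $c_j$ within $t^{-1/2}$ of $c$. Each of $tq_c$ and $tq_{c_j}$ is at most twice the other plus $2$. Therefore

$$tq_{c_j}(x)>\tfrac12\log^2t-1,\qquad h\le\beta+6-\tfrac12tq_{c_j}(x).$$

The expected number of points satisfying these inequalities for some $j$ is $O\big(t^{k/2}e^{-(\log^2t)/8}\log^2t\big)$, which tends to zero. This gives (i).

By transversality, the integral in Lemma 2.1(b) is $O(r)$. So the expected number of tuples in $X_{2r}$ with all heights at most $\beta+5$ is

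$$e^{m(\beta+5)}|X_{2r}|=O\big(r^{1/2}(\log t)^{m(2d-k+2)}\big)\to0.$$

Together with (3.5), this gives (ii).

Thus $\chi_t\to\chi(G\cap E)$ in probability, and the sum in (3.4) equals $\chi(G\cap E)$ almost surely. Taking expectations and using (3.3) proves (3.2).

Unbiasedness and the risk bound now follow from (2.2), (2.6) and (3.1). Finally, U-statistics with an integrable kernel form a reverse martingale that converges to their mean almost surely and in $L_1$ [22, Chap. 5]. □

### 3.1. An example

For $k=d=2$, the formula reads

$$\chi(G)=\frac{30}{\pi^3}\int_{(\mathbb R^2)^4}\operatorname{ind}_G(\mathbf x)\,\frac{\big|\det(1,x_i,\|x_i\|^2)_{i\le4}\big|}{\big(\sum_i\|x_i-\bar x\|^2\big)^6}\,d\mathbf x.$$

The index is $+1$ when a point of $G$ lies inside a triangle of points outside $G$, and $-1$ when these labels are reversed. For a convex quadrilateral with alternating labels, it is $-1$ if the Delaunay diagonal joins the two points of $G$, and $+1$ otherwise. All other generic configurations have index $0$. This one integral gives the number of components minus the number of holes of every $G\in\mathcal G$.

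### 3.2. The least sample size

**Theorem 3.2.** *For $1\le k<d$, no estimator based on $n\le k+1$ observations is unbiased for $V_{d-k}$ on $\mathcal G$. For $k=d$, no such estimator is both unbiased and of locally bounded risk.*

*Proof.* Suppose that $T$ is such an estimator. We may assume that $n=k+1$ and that $T$ is symmetric in the observations. Expand it as

$$T(\mathbf x,\mathbf y)=\sum_{I\subset\{1,\dots,n\}}T_I(\mathbf x)\prod_{i\in I}y_i.$$

*Step 1: the top coefficient vanishes.* Take disjoint closed balls $B_1,\dots,B_n$ in $(0,1)^d$. Form the alternating sum of the identities $\mathbb E_GT=V_{d-k}(G)$ over the $2^n$ unions $G$ of these balls. The right side vanishes by additivity, since $n\ge2$. On the left, all samples that miss some ball cancel. What remains is

$$n!\int_{B_1\times\dots\times B_n}T_{\{1,\dots,n\}}=0,$$

and the integral converges absolutely. By Lebesgue differentiation, $T_{\{1,\dots,n\}}=0$ almost everywhere. Each remaining term of $T$ involves at most $k$ labels.

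*Step 2: a differential equation.* Move the origin to the centre of $Q$, and write $x=(u,w)\in\mathbb R^k\times\mathbb R^{d-k}$. For a positive definite $k\times k$ matrix $M$, put

$$A=\begin{pmatrix}\alpha&b^T\\b&M\end{pmatrix},\qquad f_A(u)=\alpha+2\langle b,u\rangle+u^TMu,\qquad\rho=-\min f_A=b^TM^{-1}b-\alpha.$$

Fix $\delta>0$ and let $G_A=\{f_A(u)+\delta^2\|w\|^2\le0\}$. This is an ellipsoid if $\rho>0$ and is empty if $\rho<0$. On symmetric matrices, put $\partial_{ij}=\frac12(1+\mathbb I_{\{i=j\}})\,\partial/\partial A_{ij}$ and $D=\det(\partial_{ij})$.

The operator $D$ annihilates every function of $k$ values $f_A(u_1),\dots,f_A(u_k)$. For smooth functions this follows from the chain rule, because any linear combination of the $k$ matrices $(1,u_i)(1,u_i)^T$ is singular. By approximation, it holds in the sense of distributions for products of at most $k$ labels $\mathbb I_{G_A}(x_i)$.

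Step 1 and Fubini's theorem therefore give

$$D\big[V_{d-k}(G_A)\big]=0\tag{3.6}$$

as a distribution on any open set $O$ on which $G_A$ stays in the open cube and $\int_O\mathbb E_{G_A}|T|\,dA<\infty$.

*Step 3: a computation.* We claim that, for smooth $\phi$,

$$D[\phi(\rho)]=-\frac{k!}{2^k}\,\frac{\phi'(\rho)}{\det M}.\tag{3.7}$$

Translations of $u$ act on $A$ by congruences of determinant one. They preserve $D$, $\rho$ and $M$, so it suffices to check (3.7) at $b=0$. We have

$$D=\partial_\alpha\det(\partial_M)-\tfrac14\sum_{i,j}\operatorname{cof}_{ij}(\partial_M)\,\partial_{b_i}\partial_{b_j}.$$

At $b=0$ the first term gives zero, and $\partial_{b_i}\partial_{b_j}\phi(\rho)=2\phi'(-\alpha)\,\partial_{ij}\log\det M$. Thus

$$D[\phi(\rho)]=-\tfrac k2\,\phi'(-\alpha)\det(\partial_M)\log\det M.$$

The symmetric Cayley identity [5] states that

$$\det(\partial_M)(\det M)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{k-1}2\big)(\det M)^{s-1}.$$

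Differentiating it at $s=0$ proves (3.7). Since $\partial\rho/\partial\alpha=-1$, the formula extends to distributions $\phi$.

*Step 4: the case $k<d$.* Consider the open set of $A$ for which $G_A$ is an ellipsoid in the open cube. There $\mathbb E_{G_A}|T|$ is finite, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded on some ball, so (3.6) holds on that ball.

By Kubota's formula, $V_{d-k}(G_A)$ is a constant times the mean volume of the $(d-k)$-dimensional projections of $G_A$. It is therefore real analytic on the connected set $\{\rho>0\}$, and (3.6) holds throughout this set, for every $\delta$.

As $\delta\to0$, the set $\delta G_A$ converges to a $(d-k)$-dimensional ball of radius $\sqrt\rho$. Hence $\delta^{d-k}V_{d-k}(G_A)\to\kappa_{d-k}\rho^{(d-k)/2}$ locally uniformly. So $D[\rho^{(d-k)/2}]=0$, which contradicts (3.7).

*Step 5: the case $k=d$.* Now $\chi(G_A)=\mathbb I_{\{\rho>0\}}$ almost everywhere. Let $O$ be a small ball about the matrix of the polynomial $\|x\|^2$. By (3.7), equation (3.6) fails on $O$. It remains to show that $\int_O\mathbb E_{G_A}|T|\,dA<\infty$.

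Let $O(\mathbf x,\mathbf y)$ be the set of $A\in O$ that give the labels $\mathbf y$ to $\mathbf x$. Suppose that it is nonempty and that $\mathbf y\ne0$, say $y_1=1$. Then $x_1$ is close to $0$. Choose an affine function $\ell$ with $\|\nabla\ell\|=1/4$ that vanishes at $x_1,\dots,x_d$. Choose its sign so that $\ell(x_{d+1})\le0$ if $y_{d+1}=1$, and $\ell(x_{d+1})\ge0$ otherwise.

Adding $\ell$ to $f_A$ is a translation of $A$ that preserves the labels on $O(\mathbf x,\mathbf y)$. The resulting polynomials are close to the family $\|x\|^2+\langle\xi,x\rangle$, $\|\xi\|=1/4$, which describes balls of radius $1/8$ through the origin. If $O$ is small enough, their matrices thus lie in a fixed compact set $O'$ whose ellipsoids all belong to one class $\mathcal G_K$.

It follows that $|O(\mathbf x,\mathbf y)|\le|O'(\mathbf x,\mathbf y)|$ for $\mathbf y\neq0$. Multiplying by $|T(\mathbf x,\mathbf y)|$, summing and integrating gives

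$$\int_O\mathbb E_{G_A}|T|\,dA\le|O|\,\mathbb E_\emptyset|T|+\int_{O'}\mathbb E_{G_A}|T|\,dA<\infty.\qquad\square$$

### 3.3. The variance

The consistency theorem of [8] is in $L_2$, so it is natural to ask whether unbiasedness is compatible with a finite variance.

**Theorem 3.3.** *(a) There is an estimator based on $d+2$ observations that is unbiased for $\chi$ on $\mathcal G$ and, for every $K$ and every $G\in\mathcal G_K$, is almost surely bounded by a constant $C(d,K)$.*

*(b) Let $1\le k<d$ and let $n$ be arbitrary. Every estimator based on $n$ observations that is unbiased for $V_{d-k}$ on $\mathcal G$ has infinite variance at some $G\in\mathcal G$.*

*Proof.* (a) Take $E=\mathbb R^d$. We replace the Poisson process by a process without thin simplices, using an idea from mesh generation [6]. Fix $j_0$ with $4^{j_0}\ge2+16d$, and put $\Lambda=4^{j_0+1}$.

For $j=0,1,\dots$, visit the dyadic cubes of side $2^{-j}$ in a fixed order. In each cube that is still empty, place a point of *level* $j$. Choose it uniformly, subject to being at distance at least $\delta2^{-j}$ from the affine hull of every nonempty set of at most $d$ earlier points lying within $\Lambda2^{-j}$ of the cube. Give it an independent height, uniform on $[4^j,2\cdot4^j]$.

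At stage $j$ each cube holds at most one point, so the number of constraints is bounded. For small $\delta=\delta(d)$, at least half of the cube remains available. The conditional density of each new point is then at most $2^{jd+1}$. Almost surely, the resulting $\Pi$ is admissible and has no rational flip time.

Let $16^j\le t\le16^{j+1}$ and $c\in\mathbb R^d$. The dyadic cube of side $2^{-j}$ containing $c$ holds a point of level at most $j$. For that point, $h+t\|x-c\|^2\le4^{j+j_0}$. So every point active at $(2tc,t)$ has level at most $j+j_0$ and lies within $r=2^{j_0-j}$ of $c$.

Suppose that $d+2$ distinct points of level at most $j+j_0$ form a tuple in $X_{2r}$. Its diameter is at most $4r=\Lambda2^{-j-j_0}$. Taking any $d+1$ of these points in their order of insertion shows that they span a simplex of volume at least $r^d/C$. The $|\lambda_i|$ are proportional to these volumes, so they are all comparable.

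For large $j$ we have $\|g\|\ge1$ at the centre of the window. Lemma 2.1(a) then places the tuple in a slab of width $Cr^2$, and the volumes are at most $Cr^{d+1}$. This is impossible once $j\ge j_1(d,K)$.

By (2.5), all flips after time $16^{j_1}$ have $\operatorname{ind}_G=0$. Lemmas 2.2 and 2.3 give

$$\chi(G)=\mathbb E\chi_1+\sum_{j\ge0}\int\operatorname{ind}_G(\mathbf x)\,\nu_j(\mathbf x)\,d\mathbf x,$$

where $\nu_j$ is the symmetrized intensity density of the flips with time in $(16^j,16^{j+1})$. These flips involve finitely many levels, so the bound on the conditional densities shows that $\nu_j$ exists and is bounded. It vanishes on tuples of diameter above $2^{j_0+1}$. Likewise,

$$\mathbb E\chi_1=\sum_{l=1}^{d+1}(-1)^{l-1}\int_{G^l}\tilde\nu_l,$$

where $\tilde\nu_l$ is the bounded intensity density of the simplices of $\mathcal T_1$ with $l$ vertices.

None of these densities depends on $G$. Apply the construction (2.6) to the kernels $\sum_j\operatorname{ind}\cdot\nu_j$ and $(-1)^{l-1}\tilde\nu_l\,y_1\cdots y_l$, and add the results. For $G\in\mathcal G_K$ we have $\operatorname{ind}_G\nu_j=0$ almost everywhere when $j\ge j_1$. So this estimator is unbiased and bounded as claimed.

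(b) Start from the ball of radius $1/4$ centred in $Q$. On its boundary choose disjoint caps of radii $r_i\to0$, each with normal coordinates $v\in\mathbb R^{d-1}$. Fix a nonzero smooth function $\phi$ supported in the open unit ball. Displace the $i$th cap outwards by

$$\eta r_i^2\,\psi_i(v/r_i),\qquad\text{where }\psi_i(v)=\phi(v)\cos(\theta_i+\omega_iv_1),\quad(\theta_i,\omega_i)\in[0,2\pi]\times\{0,1\}.$$

For small $\eta>0$, all the resulting sets belong to $\mathcal G$.

Suppose that $T$ is unbiased and that $\mathbb E_GT^2$ is finite for all these sets. This function is lower semicontinuous on the compact product space of parameters. By Baire's theorem, it is bounded once finitely many parameters are suitably fixed. Let the remaining parameters be independent and uniform. Under the resulting joint law, $\mathbb ET^2<\infty$.

By (2.1), the change in $V_{d-k}$ due to one cap does not depend on the other caps. Under a deformation with normal speed $\xi$, the derivative of $V_{d-k}$ is $\kappa_k^{-1}\int e_k\,\xi$ [20]. After a fraction $s$ of the displacement, the shape operator is $4I-s\eta\nabla^2\psi_i+O(r_i)$. Expanding $e_k$ and integrating by parts shows that the change is

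$$r_i^{d+1}\Big(a_1\eta\int\psi_i+a_2\eta^2\int\|\nabla\psi_i\|^2+O(\eta^3)+O(r_i)\Big),\qquad a_2=\frac{4^{k-1}}{2\kappa_k}\binom{d-2}{k-1}>0,$$

where $a_1$ is a constant. Averaged over $\theta_i$, the first integral is $0$ and the second is $\frac12\int(\|\nabla\phi\|^2+\omega_i\phi^2)$. So, if $\eta$ was fixed small enough, there is $a_3>0$ such that for all large $i$,

$$\mathbb E(T\mid\omega_i=1)-\mathbb E(T\mid\omega_i=0)\ge a_3r_i^{d+1}.$$

The $i$th cap affects labels only in a cell of volume $O(r_i^{d+1})$, and these cells are disjoint. Let $F_i$ be the event that the $i$th cell contains at least two sample points. For each fixed $v$, the law of $\psi_i(v)$ does not depend on $\omega_i$. Hence, outside $F_i$, neither does the law of the data. By the Cauchy–Schwarz inequality,

$$a_3r_i^{d+1}\le2\,\mathbb E(|T|\,\mathbb I_{F_i})\le O(nr_i^{d+1})\,\big(\mathbb E\,T^2\mathbb I_{F_i}\big)^{1/2}.$$

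Thus $\sum_i\mathbb E\,T^2\mathbb I_{F_i}=\infty$. At most $n$ of the events $F_i$ occur together, so this contradicts $\mathbb ET^2<\infty$. □

### 3.4. Nonsmooth sets

For the boundary measure, smoothness can be dropped. Let $\operatorname{Per}(G)$ be the De Giorgi perimeter and $\partial^*G$ the reduced boundary. The proof below removes the bias by a telescoping series, a device familiar from simulation [21].

**Proposition 3.4.** *There is a nonnegative statistic of three observations whose mean is $\operatorname{Per}(G)$ for every Borel set $G\subset Q$ of finite perimeter. This mean equals $L_0(G)$ whenever $G$ satisfies the general assumptions of [8] and its almost everywhere standardness condition [8, (2.4)].*

*Proof.* For $j\ge1$, let $\xi_j$ and $\zeta_j$ be independent centred Gaussian vectors with covariances $(4^{-j}-16^{-j})I$ and $\frac34 16^{-j}I$. Both $(\xi_j+\zeta_j)/2$ and $(\xi_j-\zeta_j)/2$ have the law of $\xi_{j+1}$.

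Put $D_j=\mathbb E\,\mu(G\triangle(G+\xi_j))$. Let $A_j$ be the expected measure of the set of $x$ for which

$$x,\qquad x+(\xi_j+\zeta_j)/2,\qquad x+\xi_j$$

have labels $010$ or $101$. For binary labels, $|y_1-y_2|+|y_2-y_3|-|y_1-y_3|$ is twice the indicator of these two patterns. Hence $2D_{j+1}-D_j=2A_j$.

By [12], $s^{-1}\mu(G\triangle(G+sv))$ is at most $\|v\|\operatorname{Per}(G)$ and tends to $\int_{\partial^*G}|\langle v,\nu_G\rangle|$ as $s\downarrow0$, where $\nu_G$ is the unit normal. So $2^jD_j\to\sqrt{2/\pi}\operatorname{Per}(G)$, and

$$\sqrt{2/\pi}\,\operatorname{Per}(G)=2D_1+\sum_{j\ge1}2^{j+1}A_j.$$

The pair $(\xi_j,\zeta_j)$ has a density. Each term is therefore the Lebesgue integral of a nonnegative function of at most three labelled points, and (2.6) gives the statistic.

For the last assertion, recall that [8] assumes $L_0(G)<\infty$. Approximating $\mathbb I_G$ by linear ramps of the signed distance across $B(\partial G,\epsilon)$ gives $\operatorname{Per}(G)\le L_0(G)$.

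For $\theta>0$, let $F_\theta$ be the compact set of $x$ such that $G$ and its complement each fill a volume of at least $\theta s^d$ in $B(x,s)$, for all $s\le1$. It lies in the essential boundary, so it is countably $\mathcal H^{d-1}$-rectifiable and $\mathcal H^{d-1}(F_\theta)\le\operatorname{Per}(G)$. By the relative isoperimetric inequality, the perimeter measure of these balls is at least a constant times $s^{d-1}$. A compact rectifiable set with such a lower density bound has Minkowski content equal to its Hausdorff measure [1, Thm. 2.104].

Given $\epsilon_n\downarrow0$, we can therefore choose $\theta_n\downarrow0$ so slowly that $\mu(B(F_{\theta_n},\epsilon_n))/(2\epsilon_n)\le\operatorname{Per}(G)+o(1)$. The standardness condition implies that the rest of $B(\partial G,\epsilon_n)$ has volume $o(\epsilon_n)$. Hence $L_0(G)\le\operatorname{Per}(G)$. □

The corresponding U-statistic is thus unbiased and strongly consistent for $L_0$ on the whole class of sets covered by the main theorem of [8].

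## 4. Final remarks and open problems

*Other designs.* Two variants of the model are proposed in [8]: noisy labels, and a uniform sample from $G$ alone. In neither does any $V_j$, $j<d$, have an estimator of fixed sample size that is unbiased on $\mathcal G$.

If labels are flipped independently with a probability in $(0,1)$, every label pattern has conditional probability bounded below. An integrable statistic then has a mean that is continuous under convergence of $G$ in measure. With an inside sample, $\mathbb E_GT=\mu(G)^{-n}\int_{G^n}T$ is continuous in the same sense among nonempty smooth subsets of a fixed ball. But adding $\lfloor s^{-j}\rfloor$ disjoint balls of radius $s$ away from $G$ changes $V_j$ by an amount bounded away from zero, while their total volume tends to zero with $s$.

*The risk condition.* We do not know whether locally bounded risk can be dropped from Theorem 3.2 when $k=d$. Baire's theorem does not suffice there, because the obstruction is concentrated where the ellipsoids disappear.

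*Moments and rates.* Theorem 3.3(b) leaves open which moments of order between one and two an unbiased estimator can have. We have not studied the rate of convergence of $U_n$ or its performance in practice.
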